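# The Limits of Every Finite Vector Symbolic Architecture

Claude

*Autonomous unpublished manuscript*

## Abstract

Hyperdimensional computing (HDC) represents data by long binary vectors, which are cheap in hardware but cannot express every similarity matrix. Yu, Zhang, Zhang and De Sa proposed finite group vector symbolic architectures (VSAs) as a remedy and left the power of non-Abelian groups open. We determine the worst-case limit of every finite alphabet with a similarity-preserving binding, associative or not. With $q$ symbols and $n$ entities, the optimal stretch of similarities is $\Theta(n/q+\log n)$, and cyclic groups attain it. An infinite alphabet needs no stretch at all. We also characterize the smooth kernels that finite VSAs can approximate arbitrarily well: they are exactly the kernels of random phases. Gaussian kernels qualify, while cosine, polynomial and ReLU kernels do not. Finally, the only extreme similarity matrices that non-Abelian groups add come from root systems, and some matrices they express need $\Omega(n^{1/3})$ bits per group element even at constant error.

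## 1 Introduction

HDC stores each entity as a hypervector and computes with a few coordinatewise operations [Kanerva, 2009]. Its efficiency comes from a small alphabet on which these operations are exact. The same small alphabet restricts what it can represent.

Yu et al. [2022] measured this restriction by asking which matrices of pairwise similarities a system can produce when its dimension is unlimited. They found a $3\times3$ matrix that binary HDC cannot produce. They then replaced bits by elements of a finite group. Cyclic groups lead from binary HDC towards complex phases, and one non-Abelian group produces a matrix that even phases cannot.

This leaves the main design questions unanswered. Can a rich enough finite alphabet remove the limits of HDC? How much does each additional bit buy? Are cyclic groups the right choice, or only the convenient one?

We answer these questions for a class that contains all finite group VSAs. We assume only that the alphabet is finite, that similarity is an inner product, and that binding preserves it. Our contributions are the following.

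- **The optimal trade-off.** The best worst-case stretch with $q$ symbols is $\Theta(n/q+\log n)$, and a simple encoder over a cyclic group attains it (Theorem 4.1). The logarithmic term remains however large the alphabet is.
- **Smooth kernels.** Either cyclic groups approximate a smooth kernel at the optimal rate $\Theta(q^{-2})$, or all finite VSAs stay a fixed distance away from it (Theorem 5.2).
- **What non-Abelian groups add.** We classify the extreme similarity matrices that finite VSAs can approach. Finite VSAs can approach every $n\times n$ similarity matrix exactly when $n\le5$ (Theorem 6.1).
- **What they cost.** Some matrices expressible by a finite group cannot be approximated, to an absolute constant error, by any group of order below $2^{\Omega(n^{1/3})}$ (Theorem 6.2).

All proofs are in the appendix.

## 2 Related Work

**Expressivity and capacity.** The closest work is Yu et al. [2022], whose notion of expressivity we use. Their results separate particular VSAs and describe the similarity functions available on a given group. Ours bound all finite VSAs at once. Thomas et al. [2021] and Clarkson et al. [2023] study how many coordinates a task requires, whereas our lower bounds hold in every dimension.

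**Phase encodings.** Fourier holographic reduced representations (FHRR) use complex phases as symbols [Plate, 1994]. They express shift-invariant kernels through random Fourier features [Rahimi and Recht, 2007; Frady et al., 2021]. Snyder et al. [2026] study FHRR with quantized phases. Our encoder modifies the complex rounding of Goemans and Williamson [2004].

**Theory.** Turing [1938] and Nikolov et al. [2018] showed that finite groups cannot approximate non-Abelian connected Lie groups. Tsirelson [1987] represented inner products by anticommuting matrices and proved a rigidity property of this representation, which we use in Section 6. Together these ideas suggest a qualitative obstruction for finite VSAs, but they give no rates.

Our group-theoretic lemma is related to the theorem of Blichfeldt [1917] on eigenvalues in primitive groups. Its proof combines the structure of such groups with the character bound of Gluck [1995], as Guralnick and Tiep [2012] did for unnormalized traces. It therefore depends on the classification of finite simple groups. The logarithm in Theorem 4.1 is a discrete form of the energy of a vortex [Bethuel et al., 1994; Sandier, 1998].

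## 3 Background on VSAs

**Definition 1.** A *finite VSA* consists of a finite alphabet $\Sigma$, a binding operation $\otimes:\Sigma\times\Sigma\to\Sigma$, and a real symmetric positive semidefinite function $\mathcal S$ on $\Sigma\times\Sigma$ such that, for all $g,x,y\in\Sigma$,
$$\mathcal S(x,x)=1,\qquad \mathcal S(g\otimes x,g\otimes y)=\mathcal S(x\otimes g,y\otimes g)=\mathcal S(x,y).$$
It is a *finite group VSA* if $(\Sigma,\otimes)$ is a group.

Hypervectors are elements of $\Sigma^D$. They are bound coordinatewise, and their similarity is the average over coordinates. Thus $\Sigma^D$ is again a finite VSA. We place no condition on bundling.

A *similarity matrix* is a real positive semidefinite matrix with unit diagonal, that is, a Gram matrix of unit vectors.

**Definition 2** (Yu et al., 2022). A VSA *expresses* $M$ if similarity matrices of its hypervectors approximate $M$ arbitrarily well. Equivalently, $M_{ij}=\mathbb E\,\mathcal S(g_i,g_j)$ for some jointly distributed random symbols $g_1,\dots,g_n$.

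**Cyclic groups.** Here $\Sigma=\mathbb Z/q\mathbb Z$ and $\mathcal S(x,y)=\cos(2\pi(x-y)/q)$. Binary HDC is the case $q=2$.

**FHRR.** The alphabet is the unit circle. It expresses the compact convex set of matrices $\mathbb E\operatorname{Re}(\bar z_iz_j)$ with $|z_i|=1$.

**Unitary matrices.** Let $\gamma_1,\dots,\gamma_r$ be anticommuting Hermitian unitaries acting irreducibly, and put $\gamma(x)=\sum_kx_k\gamma_k$. Write $\tau$ for the trace divided by the dimension. For unit vectors $x,y\in\mathbb R^r$, the matrix $\gamma(x)$ is unitary and
$$\tau(\gamma(x)^*\gamma(y))=\langle x,y\rangle. \tag{1}$$
Unitary groups, which satisfy every part of Definition 1 except finiteness, therefore express all similarity matrices [Tsirelson, 1987].

## 4 Similarity Matrices and the Limits of Finite VSAs

An encoding should keep near-duplicates close and near-opposites far apart. We measure its failure to do so by one number.

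**Definition 3.** A matrix $M'$ has *stretch* at most $\Delta$ with respect to $M$ if, for all $i,j$,
$$1-M'_{ij}\le\Delta(1-M_{ij})\qquad\text{and}\qquad 1+M'_{ij}\le\Delta(1+M_{ij}).$$

The stretch is at least $1$, with equality exactly when $M'=M$.

**Theorem 4.1.** *There are absolute constants $c_1,c_2>0$ such that the following hold for all $n,q\ge2$.*

1. *For every $n\times n$ similarity matrix $M$, a cyclic group of order at most $q$ expresses a matrix of stretch at most $c_2(n/q+\log n)$.*
2. *There is an $n\times n$ similarity matrix $M$, of rank at most three, for which every matrix expressed by a VSA with at most $q$ symbols has stretch at least $c_1(n/q+\log n)$.*

Binary HDC thus has worst-case stretch $\Theta(n)$. Up to constant factors, each additional bit halves it until $q$ reaches $n/\log n$. Beyond that point, neither more bits nor a different binding changes its order.

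The term $n/q$ comes from counting the jumps that one coordinate can make.

**Lemma 4.2.** *If a VSA with $q$ symbols expresses $M$, then for all indices $i_0,\dots,i_m$,*
$$1-M_{i_0i_m}\le(q-1)\sum_{k=1}^m(1-M_{i_{k-1}i_k}).$$

The term $\log n$ needs a substitute for this inequality that does not depend on $q$. We first pass from an arbitrary binding to a group.

**Lemma 4.3.** *For every finite VSA there are a finite group $\Gamma$ of unitary matrices, a positive semidefinite matrix $\rho$ of trace one commuting with $\Gamma$, and elements $U_g\in\Gamma$, such that $\mathcal S(g,h)=\operatorname{tr}(\rho\,U_g^*U_h)$.*

Call a unitary group *primitive* if it permutes no orthogonal decomposition into two or more nonzero subspaces. For an $N\times N$ unitary $g$, let
$$\nu(g)=\min_{|\omega|=1}\operatorname{rank}(g-\omega I)/N .$$

**Lemma 4.4.** *There is an absolute constant $C\ge1$ such that $\nu(g)\le C(1-|\tau(g)|^2)$ for every element $g$ of every finite primitive unitary group.*

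Rank obeys the triangle inequality, while squared distance does not. Comparing the two gives the substitute we need.

**Lemma 4.5.** *For every finite VSA there is a random pair $(u,\ell)$, where $u$ maps symbols to complex unit vectors and $\ell$ is a pseudometric on symbols, such that $\mathcal S(g,h)=\mathbb E\langle u(g),u(h)\rangle$ and*
$$\tfrac12\bigl(1-|\langle u(g),u(h)\rangle|\bigr)\le\ell(g,h)\le C\,\|u(g)-u(h)\|^2 .$$

A path of $m$ steps of size $1/m$ therefore has $\ell$-length $O(1/m)$. Along such a path, almost nothing about $u$ can change except its complex phase. If the data cover a hemisphere, that phase must wind around the equator. The resulting vortex costs a factor $\log n$.

## 5 Encoding Hypervectors via Random Phases

To *round* a collection of angles to $\mathbb Z/q\mathbb Z$, add one uniformly random angle to all of them and take the nearest multiples of $h=2\pi/q$. A difference $(k+f)h$, with $k$ an integer and $0\le f<1$, becomes $kh$ with probability $1-f$ and $(k+1)h$ with probability $f$.

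The expected cosine is then a linear interpolant of the cosine. Hence
$$\mathbb Z/q\mathbb Z\text{ matches every FHRR matrix entrywise within }h^2/8=\pi^2/(2q^2). \tag{2}$$

To control stretch, we must also avoid separating very close points.

> **Algorithm 1: one coordinate of a cyclic encoding**
>
> **Input:** unit vectors $x_1,\dots,x_n$ with Gram matrix $M$, and an even $q$.
>
> 1. Draw a standard complex Gaussian vector $w$ and set $\zeta_i=w^Tx_i$. Repeat until all $|\zeta_i|^2\ge1/(2n)$.
> 2. Mark the arguments of the numbers $\pm\zeta_i$ on the circle.
> 3. Contract every arc between consecutive marks that is shorter than $\pi/(2n)$. Scale the other arcs by a common factor to restore the length $2\pi$.
> 4. Round the resulting angles of $\zeta_1,\dots,\zeta_n$ to $\mathbb Z/q\mathbb Z$.

**Lemma 5.1.** *The expected similarity matrix of Algorithm 1 has stretch $O(n/q+\log n)$.*

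### 5.1 Smooth Kernels

For real-valued features, the target similarities usually come from a kernel. Let $(X,d)$ be a metric space in which any two points are joined by a path of finite length. Let $K$ be a real positive semidefinite kernel on $X$ with $K(x,x)=1$.

We call $K$ *smooth* if $1-K(x,y)\le A\,d(x,y)^2$ for some constant $A$. We call it a *phase kernel* if FHRR expresses all its finite submatrices.

For each finite submatrix, take the infimum of the entrywise error over all VSAs with at most $q$ symbols. Let $\operatorname{err}_q(K)$ be the supremum of these values.

**Theorem 5.2.** *Let $K$ be smooth and nonconstant.*

1. *If $K$ is a phase kernel, then $c_K\,q^{-2}\le\operatorname{err}_q(K)\le\frac{\pi^2}{2}q^{-2}$ for some $c_K>0$. The cyclic group gives the upper bound.*
2. *Otherwise, one finite submatrix of $K$ is at positive distance from the set of all matrices expressed by finite VSAs. In particular, $\inf_q\operatorname{err}_q(K)>0$.*

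Gaussian RBF kernels belong to the first case, by random Fourier features. Other standard kernels belong to the second.

**Statement 5.3.** *The following kernels on the unit sphere of $\mathbb R^r$ are smooth and are not phase kernels:*

1. *every nonconstant polynomial kernel $p(\langle x,y\rangle)$ with $p(1)=1$, including cosine similarity, when $r\ge3$;*
2. *the ReLU kernel $(\sin\theta+(\pi-\theta)\cos\theta)/\pi$ of Cho and Saul [2009], where $\theta$ is the angle between the inputs, when $r\ge5$.*

## 6 Non-Abelian Finite Group VSAs

Non-Abelian groups can help on discrete data. This section describes the extreme cases and the size of the groups required.

### 6.1 Extreme Similarity Matrices

Call $M$ *attainable* if it is a limit of matrices expressed by finite VSAs, which may vary along the sequence.

**Theorem 6.1.** *Let $M$ be an extreme point of the convex set of $n\times n$ similarity matrices, with Gram vectors $x_1,\dots,x_n$ spanning $\mathbb R^r$. Let $W$ be the group generated by the reflections in the hyperplanes $x_i^\perp$. Then $M$ is attainable if and only if $r\le2$ or $W$ is finite. If $W$ is finite, a finite group VSA expresses $M$.*

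*Consequently, all $n\times n$ similarity matrices are attainable if and only if $n\le5$.*

FHRR already covers $r\le2$. The additional extreme matrices therefore come from normalized roots of the systems $A_r$, $B_r$, $D_r$, $E_6$, $E_7$, $E_8$, $F_4$, $H_3$ and $H_4$. The icosahedral example of Yu et al. [2022] is the case $H_4$.

### 6.2 The Size of the Alphabet

By (2), one cyclic group of order $O(\varepsilon^{-1/2})$ matches all of FHRR within $\varepsilon$, for any number of entities. No group plays this role for the non-Abelian VSAs.

**Theorem 6.2.** *There are absolute constants $\varepsilon,c>0$ with the following property. For every sufficiently large $n$, some $n\times n$ matrix $M$ is expressed by a finite group VSA, yet any finite group VSA whose hypervectors match $M$ entrywise within $\varepsilon$ has order at least $2^{cn^{1/3}}$.*

### 6.3 Discussion

These results concern representation with an unlimited number of coordinates. They do not bound the test accuracy of a trained classifier. The constants are not optimized, and the additive gaps obtained from our proofs are small. Exact preservation of similarity is also essential: a fine quantization of the unitary matrices in (1) escapes the lower bounds that are uniform in $q$, at the price of an approximate binding.

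## 7 Conclusion

Finite alphabets with exact binding reduce the limits of binary HDC but cannot remove them. Cyclic groups are optimal up to constant factors, both for worst-case stretch and for every smooth kernel that finite VSAs can approximate arbitrarily well. A VSA that approaches all similarity matrices must give up either a finite alphabet or exact preservation of similarity.

## References

- M. Aschbacher. *Finite Group Theory*, 2nd edition. Cambridge University Press, 2000.
- E. Bertram. Even permutations as a product of two conjugate cycles. *J. Combin. Theory A* 12, 1972.
- F. Bethuel, H. Brezis and F. Hélein. *Ginzburg–Landau Vortices*. Birkhäuser, 1994.
- H. F. Blichfeldt. *Finite Collineation Groups*. University of Chicago Press, 1917.
- Y. Cho and L. Saul. Kernel methods for deep learning. *NeurIPS*, 2009.
- K. Clarkson, S. Ubaru and E. Yang. Capacity analysis of vector symbolic architectures. arXiv:2301.10352, 2023.
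- H. Duyan, Z. Halasi and K. Podoski. Random bases for coprime linear groups. arXiv:1903.00692, 2019.
- M. Eaton and M. Perlman. Generating $O(n)$ with reflections. *Pacific J. Math.* 73, 1977.
- E. P. Frady, D. Kleyko, C. Kymn, B. Olshausen and F. Sommer. Computing on functions using randomized vector representations. arXiv:2109.03429, 2021.
- D. Gluck. Sharper character value estimates for groups of Lie type. *J. Algebra* 174, 1995.
- M. Goemans and D. Williamson. Approximation algorithms for MAX-3-CUT and other problems via complex semidefinite programming. *J. Comput. Syst. Sci.* 68, 2004.
- R. Guralnick and P. H. Tiep. A problem of Kollár and Larsen on finite linear groups and crepant resolutions. *J. Eur. Math. Soc.* 14, 2012.
- P. Kanerva. Hyperdimensional computing. *Cognitive Computation* 1, 2009.
- C.-K. Li and B.-S. Tam. A note on extreme correlation matrices. *SIAM J. Matrix Anal. Appl.* 15, 1994.
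- N. Nikolov, J. Schneider and A. Thom. Some remarks on finitarily approximable groups. *J. Éc. polytech. Math.* 5, 2018.
- T. Plate. *Distributed Representations and Nested Compositional Structure*. PhD thesis, University of Toronto, 1994.
- L. Pyber. Enumerating finite groups of given order. *Ann. of Math.* 137, 1993.
- A. Rahimi and B. Recht. Random features for large-scale kernel machines. *NeurIPS*, 2007.
- E. Sandier. Lower bounds for the energy of unit vector fields and applications. *J. Funct. Anal.* 152, 1998.
- S. Snyder, H. Poursiami and M. Parsa. How much precision does FHRR need? arXiv:2604.25939, 2026.
- A. Thomas, S. Dasgupta and T. Rosing. A theoretical perspective on hyperdimensional computing. *J. Artif. Intell. Res.* 72, 2021.
- B. Tsirelson. Quantum analogues of the Bell inequalities. *J. Soviet Math.* 36, 1987.
- A. Turing. Finite approximations to Lie groups. *Ann. of Math.* 39, 1938.
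- R. Wood. Polynomial maps from spheres to spheres. *Invent. Math.* 5, 1968.
- T. Yu, Y. Zhang, Z. Zhang and C. De Sa. Understanding hyperdimensional computing for parallel single-pass learning. *NeurIPS*, 2022.

## A Proofs of Lemmas, Statements and Theorems

Complex inner products are conjugate-linear in the first argument. Theorem 4.1 is proved after the lemmas it uses.

### Proof of Lemma 4.2

Write $\mathcal S(x,y)=\langle\psi(x),\psi(y)\rangle$ with real unit vectors. Consider the walk $g_{i_0},\dots,g_{i_m}$ in one coordinate. Erasing its loops leaves a path with the same endpoints that uses at most $q-1$ of the original steps. By Cauchy–Schwarz,
$$\|\psi(g_{i_0})-\psi(g_{i_m})\|^2\le(q-1)\sum_k\|\psi(g_{i_{k-1}})-\psi(g_{i_k})\|^2 .$$
Take expectations and divide by two. ∎

### Proof of Lemma 4.3

Let $H$ be the complex span of the finite set $\Psi=\psi(\Sigma)$. Binding on the left preserves inner products, so $\psi(x)\mapsto\psi(g\otimes x)$ extends to a unitary $U_g$ on $H$. It maps $\Psi$ injectively into itself, hence permutes $\Psi$.

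The group $\Gamma$ generated by the $U_g$ is therefore finite, and it commutes with $\rho=|\Psi|^{-1}\sum_{v\in\Psi}vv^*$. For $v=\psi(x)$, invariance on the right gives
$$\langle U_gv,U_hv\rangle=\mathcal S(g\otimes x,h\otimes x)=\mathcal S(g,h).$$
Average over $v\in\Psi$. ∎

### Proof of Lemma 4.4

We use three known facts.

- **(F1)** Let $F$ be the largest nilpotent normal subgroup of a finite group $G$. The *components* of $G$ are its subnormal quasisimple subgroups. They commute with each other and with $F$, and $G$ permutes them. The group $F^*$ generated by $F$ and the components contains its own centralizer in $G$ [Aschbacher, 2000, §31].
- **(F2)** Call a quasisimple group $S$ *alternating* if $S/Z(S)\cong\operatorname{Alt}(m)$ with $m\ge9$. There is an absolute $\beta<1$ such that $|\chi(x)|\le\beta\chi(1)$ whenever $S$ is not alternating, $\chi$ is a faithful irreducible character, and $x\notin Z(S)$. For groups of Lie type this is the bound $19/20$ of Gluck [1995]; see Duyan et al. [2019, Theorem 3.1]. By the classification, only finitely many other groups remain.
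- **(F3)** Every even permutation of $k$ points is a product of two $k$-cycles [Bertram, 1972].

**Step 1: traces on normal subgroups.** Let $G$ be finite and primitive. It permutes the isotypic subspaces of any normal subgroup, so there is only one such subspace. In particular, Abelian normal subgroups consist of scalars.

If $F$ had nilpotency class $k\ge3$, the $(k-1)$st term of its lower central series would be Abelian. It would then be scalar, and the $k$th term would be trivial, a contradiction. Thus $[F,F]\subseteq Z(F)$, and $Z(F)$ is scalar. Any nonscalar $x\in F$ is consequently conjugate to $\omega x$ for some $\omega\ne1$, so $\tau(x)=0$.

The product of the components is normal, and its irreducible representations are tensor products. Hence $\tau$ restricts to a normalized faithful irreducible character of each component. Also, $\tau(xy)=\tau(x)\tau(y)$ when $x$ and $y$ lie in different components.

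**Step 2: elements of large trace.** For any subgroup $T$, averaging over conjugation by $T$ is an orthogonal projection on matrices that preserves $\tau$. With $c_x=g^{-1}xgx^{-1}$, this gives
$$|\tau(g)|^2\le\mathbb E_{x\in T}\,\tau(c_x). \tag{3}$$
The elements $x\in T$ for which $c_x$ is scalar form a subgroup $T_0$, on which $x\mapsto c_x$ is a homomorphism. We apply (3) in three cases.

- *$g$ does not centralize $F$.* Take $T=F$. Only $T_0$ contributes. If the homomorphism is nontrivial, the average is zero. Otherwise $T_0$ is proper, and the average is at most $1/2$.
- *$g$ does not normalize a component $S$.* Take $T=S$. Then $\tau(c_x)=|\tau(x)|^2$, whose average is at most $1/4$ by character orthogonality.
- *$g$ normalizes but does not centralize a non-alternating component $S$.* Take $T=S$. Since $S$ is perfect, $T_0$ is proper. By (F2), the average is at most $(1+\beta)/2$.

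Put $L(g)=1-|\tau(g)|^2$. In each case $L(g)\ge(1-\beta)/2$, so the lemma holds if $C\ge2/(1-\beta)$. We may now assume that $g$ centralizes $F$ and all non-alternating components, and normalizes every alternating component.

**Step 3: a fact about permutations.** Let $m\ge9$, and let $(e_1,\dots,e_{10})$ be the pattern $(1,1,-1,1,-1)$ repeated twice. We claim that for every $\sigma\in\operatorname{Sym}(m)$ and every integer $j$,
$$\sigma^{2j}=\prod_{k=1}^{10}x_k\sigma^{e_k}x_k^{-1}\qquad\text{for some }x_k\in\operatorname{Alt}(m). \tag{4}$$
If $\sigma^2=1$, take all $x_k=1$.

Otherwise choose a 3-cycle $y$ that does not commute with $\sigma$. The permutation $\eta=\sigma y\sigma^{-1}y^{-1}$ is nontrivial and moves at most six points. Choose a point $a$ that it moves and three points $b,c,d$ that it fixes. For $z=(a\,b)(c\,d)$, the commutator $\eta z\eta^{-1}z^{-1}$ is a 3-cycle. All 3-cycles are conjugate in $\operatorname{Alt}(m)$. Each is therefore a product of $\operatorname{Alt}(m)$-conjugates of $\sigma,\sigma^{-1},\sigma,\sigma^{-1}$, in this order.

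Let $t$ transpose two consecutive points in a cycle of $\sigma$ of length at least three. Then $t\sigma t=\sigma(\sigma^{-1}t\sigma t)$ is $\sigma$ times a 3-cycle. Every conjugate of $\sigma$ is $\operatorname{Alt}(m)$-conjugate to $\sigma$ or to $t\sigma t$. It is thus a product of five $\operatorname{Alt}(m)$-conjugates with pattern $(1,1,-1,1,-1)$.

Finally, applying (F3) on each cycle of $\sigma$ writes $\sigma^{2j}$ as a product of two conjugates of $\sigma$. This proves (4).

**Step 4: all powers stay near scalars.** For each alternating component $S$, the element $g$ acts on $S/Z(S)$ as a permutation, because $\operatorname{Aut}(\operatorname{Alt}(m))=\operatorname{Sym}(m)$. Apply (4) in each such component. Lift the conjugating elements and multiply the lifts across components to obtain $x_1,\dots,x_{10}\in G$.

The element $w=\prod_kx_kg^{e_k}x_k^{-1}$ acts like $g^{2j}$ on each $S/Z(S)$. Since $S$ is perfect, an automorphism of $S$ is determined by its action on this quotient. Both $w$ and $g^{2j}$ centralize $F$ and the other components. So $w^{-1}g^{2j}$ centralizes $F^*$. By (F1) it lies in $Z(F^*)$, which is scalar by Step 1.

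The function $\sqrt{1-|\langle a,b\rangle|^2}$ is a metric on complex lines. Hence $\sqrt L$ is subadditive on $G$. It is also invariant under conjugation, inversion and multiplication by scalars. It follows that $L(g^{2j})\le100L(g)$ and $L(g^{2j+1})\le121L(g)$.

Let $p_\omega$ be the fraction of eigenvalues of $g$ equal to $\omega$. Averaging over $j$ modulo the order of $g$ gives
$$\nu(g)=1-\max_\omega p_\omega\le1-\sum_\omega p_\omega^2=\mathbb E_j\,L(g^j)\le121L(g).$$
Take $C=\max\{121,\,2/(1-\beta)\}$. ∎

### Proof of Lemma 4.5

Take $\Gamma$ and $\rho$ from Lemma 4.3. Among the orthogonal decompositions that refine the eigenspaces of $\rho$ and are permuted by $\Gamma$, choose one with the most blocks. The stabilizer of each block acts primitively on it. Otherwise we could subdivide that block and transport the subdivision along its orbit.

Choose a block $B$, with projection $P$, with probability $\operatorname{tr}(\rho P)$. Using the Frobenius inner product, set
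$$u(g)=\frac{U_gP}{\sqrt{\dim B}},\qquad \ell(g,h)=\min_{|\omega|=1}\frac{\operatorname{rank}(U_hP-\omega U_gP)}{\dim B}.$$
Then $\mathbb E\langle u(g),u(h)\rangle=\mathcal S(g,h)$. Subadditivity of rank makes $\ell$ a pseudometric.

If $U_gB\ne U_hB$, the inner product is $0$ and $\ell(g,h)=1$, so both inequalities hold. Otherwise let $a$ be the restriction of $U_g^*U_h$ to $B$. The inner product is $\tau(a)$, and $\ell(g,h)=\nu(a)$. Counting eigenvalues gives $|\tau(a)|\ge1-2\nu(a)$. Lemma 4.4 gives
$$\nu(a)\le C(1-|\tau(a)|^2)\le C\|u(g)-u(h)\|^2 . \qquad ∎$$

### Proof of Lemma 5.1

The algorithm also assigns symbols to the vectors $-x_i$. Since $q$ is even, opposite vectors receive opposite symbols. It therefore suffices to prove the first inequality of Definition 3 for all pairs from $\{\pm x_i\}$.

Consider a pair with inner product $t$. If $t\le1/2$, its stretch is at most $4$, so assume $t>1/2$. Before conditioning in Step 1, the two projections are $\zeta$ and $t\zeta+\sqrt{1-t^2}\,\xi$, where $\zeta,\xi$ are independent standard complex Gaussians. Since $|\arg(1+v)|\le\pi|v|$, the angle between them is at most
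$$s=\pi\eta\,|\xi|/|\zeta|,\qquad\text{where }\eta^2=(1-t^2)/t^2\le8(1-t).$$

The variables $|\zeta|^2$ and $|\xi|^2$ are exponential with mean one. By a union bound, the acceptance event $\mathcal E$ has probability at least $1/2$. Also $\Pr(s>a)\le\pi^2\eta^2/a^2$. With $a_0=\pi/(2n)$, integration gives
$$\mathbb E[s^2\mathbf 1_{\mathcal E}]\le\pi^2\eta^2(1+\ln 2n),\qquad \mathbb E[s\,\mathbf 1_{s\ge a_0}]\le2\pi^2\eta^2/a_0 .$$

Step 3 contracts a total length of at most $\pi$, so it scales the other arcs by at most $2$. Afterwards the pair is joined by an arc of length $s'\le2s\,\mathbf 1_{s\ge a_0}$. Rounding turns this into a length with second moment at most $s'^2+hs'$.

Using $1-\cos\theta\le\theta^2/2$ and $\Pr(\mathcal E)\ge1/2$, the expected value of $1-\mathcal S$ for the pair is at most
$$4\,\mathbb E[s^2\mathbf 1_{\mathcal E}]+2h\,\mathbb E[s\,\mathbf 1_{s\ge a_0}]=O(\log n+n/q)\,(1-t). \qquad ∎$$

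### Proof of Theorem 4.1

Part 1 is Lemma 5.1, applied to the largest even integer not exceeding $q$. For part 2 we give one matrix for each term and use whichever gives the larger bound. In each case, let $M'$ be an expressible matrix of stretch $\Delta$.

**The term $n/q$.** Place $n$ equally spaced points on a semicircle, including both endpoints. The endpoints must have similarity $-1$ in $M'$. Lemma 4.2 gives
$$2\le q\,(n-1)\,\Delta\,\frac{\pi^2}{2(n-1)^2},$$
so $\Delta=\Omega(n/q)$.

**The term $\log n$: the data.** Since $\Delta\ge1$, we may assume that $n$ is large. Let $m$ be the largest integer with $(2m+1)^2\le n$. For $p\in\{-m,\dots,m\}^2$, let $x_p$ be the unit vector in the direction
$$(p_1,\;p_2,\;m-\|p\|_\infty).$$
Repeat points to reach $n$ in total. Before normalization, these vectors have length at least $m/\sqrt2$, and grid neighbors differ by at most $\sqrt2$. Thus neighbors satisfy $\|x_p-x_{p'}\|\le2/m$. On the boundary of the square, $x_{-p}=-x_p$.

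We may assume $\Delta\le\sqrt m$, as otherwise we are done.

Apply Lemma 4.5 to random symbols expressing $M'$. This gives random unit vectors $u_p$ and a pseudometric $\ell$ on the grid. Each edge satisfies $\mathbb E\|u_p-u_{p'}\|^2\le4\Delta/m^2$. On the boundary, $u_{-p}=-u_p$ almost surely.

There are at most $12m^2$ edges, of which $8m$ lie on the boundary. By Markov's inequality we can fix an outcome in which these opposite relations hold and
$$\sum_{\text{edges}}\|u_p-u_{p'}\|^2\le144\Delta,\qquad \sum_{\text{boundary edges}}\|u_p-u_{p'}\|^2\le\frac{96\Delta}{m}. \tag{5}$$

**Extracting a phase.** Fix a boundary point $o$. By (5) and the triangle inequality, every boundary point is within $\ell$-distance $96C/\sqrt m\le1/8$ of $o$.

For a uniformly random $R\in[1/8,1/4]$, an edge $pp'$ leaves the ball $B=\{p:\ell(o,p)\le R\}$ with probability at most $8\ell(p,p')$. Fix $R$ so that at most $8C\cdot144\Delta$ edges leave $B$.

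On $B$ we have $|\langle u_o,u_p\rangle|\ge1/2$. Define
$$z_p=\frac{\langle u_o,u_p\rangle}{|\langle u_o,u_p\rangle|}\quad\text{for }p\in B,\qquad z_p=1\quad\text{for }p\notin B .$$
Give each oriented edge $e=pp'$ an increment $s_e\in[-\pi,\pi]$ with $z_{p'}=z_p\exp(is_e)$, chosen to change sign when the edge is reversed.

Edges inside $B$ satisfy $|s_e|\le\pi\|u_p-u_{p'}\|$, and edges outside $B$ have $s_e=0$. Therefore
$$\sum_es_e^2\le144\pi^2(1+8C)\Delta. \tag{6}$$
Put $k_0=\lfloor m^{1/4}/50\rfloor$. By (5), every boundary edge has $|s_e|\le10\pi m^{-1/4}<\pi/(4k_0)$.

**The cost of the vortex.** Along the boundary from $o$ to $-o$, the increments sum to an odd multiple of $\pi$. The other half of the boundary has the same increments. The sum around the whole square is therefore nonzero.

Fix $1\le k\le k_0$ and a residue modulo $k$. Cut the square along the horizontal and vertical grid lines whose coordinates have that residue. The sums of increments around the resulting rectangles lie in $2\pi\mathbb Z$ and add up to the boundary sum. Some rectangle thus has a sum of absolute value at least $2\pi$.

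This rectangle has at most $4k$ edges. Its edges with $|s_e|\ge\pi/(4k)$ consequently have total absolute increment at least $\pi$. These edges are not on the boundary of the square, and each interior edge belongs to the cuts of exactly one residue. Summing over residues gives
$$\sum_e|s_e|\,\mathbf 1\{|s_e|\ge\pi/(4k)\}\ge\pi k .$$
Divide by $k^2$ and sum over $k\le k_0$. Since $\sum_{k\ge a}k^{-2}\le2/a$ for $a>0$, we obtain
$$\frac8\pi\sum_es_e^2\ge\pi\ln k_0 .$$
With (6), this gives $\Delta=\Omega(\log n)$. ∎

### Proof of Theorem 5.2

Divide a path of length at most $\Lambda$ into $m$ equal pieces. If $M'$ matches $K$ within $\varepsilon$ on the division points, the sum of $1-M'$ over the steps is at most
$$b=A\Lambda^2/m+m\varepsilon .$$

**Part 1.** The upper bound is (2). For the lower bound, take a path between points with $\delta=1-K(x,y)>0$. Lemma 4.2 gives $\delta-\varepsilon\le qb$. With $m=\lceil2qA\Lambda^2/\delta\rceil$, this yields $\delta/2\le(1+qm)\varepsilon$. Hence $\varepsilon\ge c_Kq^{-2}$.

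**Part 2.** Choose points $x_0,\dots,x_k$ whose kernel matrix is at entrywise distance $\varepsilon_0>0$ from the FHRR matrices. Join $x_0$ to each $x_i$ by a path of $m$ steps, and let $\Lambda$ bound the lengths of these paths. Suppose a finite VSA expresses a matrix $M'$ within $\varepsilon$ of $K$ on the enlarged set.

Apply Lemma 4.5, and write $\ell_i$ for the $\ell$-distance between the symbols of $x_0$ and $x_i$. The triangle inequality gives $\mathbb E\ell_i\le2Cb$.

Decompose $u_i=t_iu_0+v_i$ with $v_i\perp u_0$. Then $1-|t_i|\le2\ell_i$ and $\|v_i\|^2\le4\ell_i$. Let $z_i=t_i/|t_i|$, or $z_i=1$ if $t_i=0$. We have
$$|\langle u_i,u_j\rangle-\bar z_iz_j|\le1-|t_i||t_j|+\|v_i\|\|v_j\|\le4(\ell_i+\ell_j).$$
On the original points, $M'$ is thus within $16Cb$ of an FHRR matrix. Therefore
$$\varepsilon_0\le\varepsilon+16C(A\Lambda^2/m+m\varepsilon).$$
Fixing $m\ge32CA\Lambda^2/\varepsilon_0$ gives $\varepsilon\ge\varepsilon_0/(2+32Cm)$, independently of the VSA. ∎

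### Proof of Statement 5.3

Both kinds of kernel are Lipschitz functions of $t=\langle x,y\rangle$. Since $1-t=\|x-y\|^2/2$, they are smooth.

Suppose $K$ is a phase kernel. Take a countable dense subset $X_0$ of the sphere that is closed under negation and contains the standard basis. By compactness, there is a random function $z$ from $X_0$ to the unit circle with $K(x,y)=\mathbb E\operatorname{Re}(\overline{z(x)}z(y))$. Any real linear relation among the feature vectors of $K$ holds almost surely for $z$, because its violation has second moment zero.

**Polynomial kernels.** The feature space is finite-dimensional, with polynomial coordinates. Thus $z$ almost surely agrees on $X_0$ with a complex polynomial of modulus one on the sphere.

Such a polynomial is constant on the sphere (see Wood [1968]). Indeed, choose a representative of least degree $k$, with leading form $z_k$, and suppose $k\ge1$. Minimality implies that $\|x\|^2$ does not divide $z_k$. But $\|x\|^2-1$ divides $z\bar z-1$, so $\|x\|^2$ divides $z_k\bar z_k$. This is impossible, because $\|x\|^2$ is real and is irreducible over $\mathbb C$ for $r\ge3$. Hence $K\equiv1$, a contradiction.

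**The ReLU kernel.** Here $K(x,y)-K(x,-y)=\langle x,y\rangle$. The odd part $o(x)=(z(x)-z(-x))/2$ therefore has kernel $\langle x,y\rangle/2$. By the same second-moment argument, $o(x)=\langle a,x\rangle+i\langle b,x\rangle$ almost surely, for random real vectors $a,b$.

Since $|o|\le1$, both vectors have norm at most one. Summing $\mathbb E|o(e_k)|^2=1/2$ over the standard basis gives $r/2\le2$, contrary to $r\ge5$. ∎

### A Limiting Argument

Both theorems of Section 6 use the following construction. Take a sequence of $n$-tuples of hypervectors from finite VSAs, and represent each tuple by unitaries using Lemma 4.3. Pass to a subsequence along which $\operatorname{tr}(\rho\,w)$ converges for every group word $w$ in these unitaries.

The limit is a positive definite class function on the free group. The GNS construction realizes it by unitaries $U_1,\dots,U_n$ in an operator algebra with a faithful trace $\hat\tau$. For any finitely many elements of the group generated by the $\pm U_i$, the matrix $\operatorname{Re}\hat\tau(g^*h)$ is attainable: evaluate the same words in the finite groups $\pm\Gamma$.

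Suppose the similarity matrices of the tuples converge to the Gram matrix of $x_1,\dots,x_n$, which span $\mathbb R^r$. By faithfulness, $x_i\mapsto U_i$ extends to a real-linear map $U$ with $\operatorname{Re}\hat\tau(U(x)^*U(y))=\langle x,y\rangle$. Define the symmetric bilinear map
$$B(x,y)=U(x)^*U(y)+U(y)^*U(x)-2\langle x,y\rangle I .$$
Unitarity gives $B(x_i,x_i)=0$ for all $i$.

**Lemma A.1.** *If $r\ge3$ and the reflections in the hyperplanes $x_i^\perp$ generate an infinite irreducible group $W$, then $B\ne0$.*

*Proof.* Suppose $B=0$. Then
$$U(y-2\langle x_i,y\rangle x_i)=-U_i\,U(y)^*\,U_i .$$
So $U(y)$ lies in the group generated by the $\pm U_i$ for every $y$ in the orbit $Wx_1$.

An infinite irreducible subgroup of $O(r)$ generated by reflections is dense in $O(r)$ [Eaton and Perlman, 1977]. The orbit is therefore dense in the sphere, and every finite submatrix of the cosine kernel is attainable. This contradicts Theorem 5.2 and Statement 5.3. ∎

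### Proof of Theorem 6.1

The matrix $M$ is extreme exactly when the matrices $x_ix_i^T$ span the symmetric $r\times r$ matrices [Li and Tam, 1994]. This makes $W$ irreducible. Otherwise each $x_i$ would lie in a proper invariant subspace or in its orthogonal complement, and all $x_ix_i^T$ would be block diagonal.

**Necessity.** If $M$ is attainable, apply the limiting construction. The spanning property and $B(x_i,x_i)=0$ force $B=0$. By Lemma A.1, either $r\le2$ or $W$ is finite.

**Sufficiency.** If $r\le2$, the $x_i$ are phases, and (2) applies.

If $W$ is finite, consider the group generated by the matrices $\pm\gamma(x_i)$. Conjugation on the span of the $\gamma_k$ maps it into the finite group $\pm W$. The kernel consists of scalars, by irreducibility, and these have determinant $\pm1$. The group is therefore finite. By (1), it expresses $M$ with similarity $\operatorname{Re}\tau(g^*h)$.

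**The threshold.** If $n\le5$, every extreme matrix has $r(r+1)/2\le5$, so $r\le2$. By convexity FHRR expresses all similarity matrices, and (2) makes them attainable.

For $n=6$, take $e_1,e_2,e_3$ and the three vectors $(3e_i+4e_j)/5$ with $i<j$. Their Gram matrix is extreme. The reflections for $e_1$ and $(3e_1+4e_2)/5$ compose to a planar rotation of trace $-14/25$. This is not an algebraic integer, so $W$ is infinite. For $n>6$, repeat points. ∎

### Proof of Theorem 6.2

We encode a graph in a similarity matrix and show that any good approximation reveals most of its edges.

In a finite group VSA, $\varphi(g)=\mathcal S(1,g)$ is a positive definite class function, hence a convex combination of normalized irreducible characters. Define
$$\kappa(g,h)=2+2\varphi\bigl((g^{-1}h)^2\bigr)=\operatorname{tr}\bigl(\rho\,(U_g^*U_h+U_h^*U_g)^2\bigr).$$
For hypervectors, $\kappa$ is the average of its values over coordinates.

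**Two configurations.** The *edge configuration* consists of $e_4$, $e_5$ and $(e_4+e_5)/\sqrt2$. The *non-edge configuration* consists of fifteen vectors in $\mathbb R^5$:

- the basis vectors $e_1,\dots,e_5$;
- the vectors $(e_i+e_j)/\sqrt2$ for $i<j$ and $(i,j)\ne(4,5)$;
- the vector $(e_1+e_2+e_3+e_4)/2$.

Given hypervectors approximating either configuration, evaluate $\kappa$ on those assigned to $e_4$ and $e_5$. In the limiting construction, this value converges to $\hat\tau(B(e_4,e_5)^2)$.

There is a $\delta>0$ such that every $\delta$-approximation of the non-edge configuration has $\kappa\ge\delta$. Otherwise some limit has $B(e_4,e_5)=0$. The listed vectors force all other $B(e_i,e_j)$ to vanish, so $B=0$. Their reflection group is irreducible. It is also infinite, since the reflections for $(e_1+e_5)/\sqrt2$ and $(e_1+\dots+e_4)/2$ compose to a planar rotation of trace $-3/2$. This contradicts Lemma A.1.

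Every limit for the edge configuration has $B(e_4,e_5)=0$. We can therefore fix $0<\varepsilon\le\delta$ such that every $\varepsilon$-approximation of it has $\kappa\le\delta/2$.

**Encoding a graph.** Let $X_a,Z_a$ be the Pauli matrices on $k$ qubits. Let $\Gamma_k$ be generated by the unitaries $(I+P)/\sqrt2$, where $P$ is $\pm i$ times a tensor product of Pauli matrices. These generators normalize the Pauli group, whose centralizer is scalar, and their determinants are eighth roots of unity. Thus $\Gamma_k$ is finite. It contains each such $P$, and it contains $(P+Q)/\sqrt2=P(I-PQ)/\sqrt2$ whenever two of them anticommute. Give it the similarity $\operatorname{Re}\tau(g^*h)$.

For a graph on $\{1,\dots,k\}$, set
$$P_a=iX_a\prod_{b<a,\;b\sim a}Z_b .$$
Then $P_a$ and $P_b$ anticommute exactly when $ab$ is an edge. For each pair $a<b$, we realize one configuration inside $\Gamma_k$.

- For an edge, take $(e_4,e_5)=(P_b,P_a)$.
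- For a non-edge, put $Q=iZ_aZ_b$ and $Q'=Q^{-1}P_b$, and take $(e_1,\dots,e_5)=(I,Q,Q',P_b,P_a)$.

In the second case the five matrices are orthonormal. The last four anticommute in pairs, except for $P_b$ and $P_a$. Also $(I+Q+Q'+P_b)/2=(I+Q)(I+Q')/2$. All fifteen points therefore lie in $\Gamma_k$.

This uses at most $8k^2$ elements in total. Take $k=\lfloor\sqrt{n/8}\rfloor$ and repeat elements to obtain an expressible $n\times n$ matrix for each graph.

**Counting.** Suppose each of these matrices has an $\varepsilon$-approximation over some group of order at most $q$. Let $v_a$ be the hypervector assigned to $P_a$. Comparing $\kappa(v_a,v_b)$ with $3\delta/4$ recovers the graph.

The value $\kappa(v_a,v_b)$ is an expectation of numbers in $[0,4]$, over a random coordinate and a random irreducible character. Take $T=O(\delta^{-2})$ independent samples of this pair. By Chebyshev's inequality, the sample average misclassifies each vertex pair with probability at most $1/10$. Some choice of samples therefore misclassifies at most a tenth of all pairs.

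The decoded graph is determined by the group, $T$ characters and $Tk$ group elements. There are $2^{O(\log^3q)}$ groups of order at most $q$ [Pyber, 1993]. Hence there are at most $2^{O(\log^3q+k\log q)}$ decoded graphs.

Each decoded graph is within relative Hamming distance $1/10$ of at most $2^{0.47\binom k2}$ graphs. Covering all $2^{\binom k2}$ graphs requires
$$\log^3q+k\log q=\Omega(k^2).$$
Therefore $\log q=\Omega(k^{2/3})=\Omega(n^{1/3})$. ∎
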